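# Nonparametric analysis of covariance in unbalanced samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equality of $k$ regression curves can be tested by a distance between fitted curves, or by the difference between pooled and individual variance estimators. In the classical analysis of variance these are the same statistic. We show that in the nonparametric problem they can differ in their rate of detection.

We consider fixed designs with densities bounded above and below, and arbitrary sample sizes $n_1\ge\dots\ge n_k$. Each curve, and the common curve under the null hypothesis, has its own Sobolev smoothness larger than $1/2$. The minimax rate under normal errors is determined and involves the effective sample size $\sqrt{n_1n_2}$. A difference of variance estimators attains this rate, also for heteroscedastic sub-Gaussian errors. For tests with a convex acceptance region, $\sqrt{n_1n_2}$ must be replaced by $n_2$. For two samples with $n_1\ge n_2^{1+\epsilon}$ this costs a power of $n_2$, provided the larger sample has the rougher curve and the level is required for common curves at least as rough.

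We also find the exact asymptotic minimax power for two equidistant samples in a fixed ratio, with equal smoothness $s$, standard normal errors and the level controlled on every Sobolev ball. It is again attained by a difference of variance estimators. Convex tests attain it if and only if $n_1=n_2$, and their efficiency tends to $2^{-1/(2s)}$ as the imbalance grows.

AMS Classification: Primary 62G10, Secondary 62C20

Keywords and Phrases: comparison of regression curves, unequal sample sizes, variance estimation, convex acceptance region, minimax testing.

## 1 Introduction

Suppose that $k$ independent samples follow the model

$$Y_{ij}=g_i(t_{ij})+\varepsilon_{ij},\qquad j=1,\dots,n_i;\ i=1,\dots,k,\tag{1.1}$$

with design points in $[0,1]$, and that we wish to test the hypothesis

$$g_1=g_2=\dots=g_k.\tag{1.2}$$

Most procedures for this problem reject when a norm of a linear function of the responses is large [see e.g. Hall and Hart (1990), King, Hart and Wehrly (1991), Delgado (1993), Young and Bowman (1995) or Neumeyer and Dette (2003)]. Dette and Neumeyer (2001) studied two statistics of this type. The statistic $T_N^{(2)}$ compares the individual fits with the pooled fit, and $T_N^{(3)}$ compares them with each other. They also introduced $T_N^{(1)}$, the variance estimator of the pooled sample minus a weighted mean of the individual variance estimators, and noted that the three statistics correspond to three ways of writing the classical sum of squares between groups.

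For proportional sample sizes and a common kernel and bandwidth, these authors found $T_N^{(1)}$ to be asymptotically the least efficient of the three against local alternatives [see Hong and Lee (2013) for a parallel conclusion in specification testing]. For applications, however, they advised giving each fit a bandwidth suited to its own sample size. With different bandwidths $T_N^{(1)}$ is in general an indefinite quadratic form, whereas the other two remain sums of squares. Are the three statistics then still versions of the same test, and can the indefinite one detect something that no distance can?

The minimax literature suggests that nothing is to be gained. The one-sample rate is due to Ingster (1993) and the exact constant to Ermakov (1990) [see also Ji and Nussbaum (2012)]. If two signals lie in the same Sobolev ball, the two-sample rate is that of the smaller sample [see Gerber and Polyanskiy (2022)]. Related work includes the adaptive homogeneity tests for densities of Butucea and Tribouley (2006), and the recent test of Sun and Dubey (2026), which is rate optimal for a fixed kernel discrepancy between regression functions.

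In this paper we show that the indefinite statistic can be strictly better. Consider two samples with $n_1\ge n_2$, normal errors and curves of Sobolev smoothness $s_2>s_1>1/2$, and require the level for all common curves of smoothness $s_1$. The minimax rate for $\|g_1-g_2\|^2$ is then

$$n_2^{-4s_2/(4s_2+1)}+(\sqrt{n_1n_2})^{-4s_1/(4s_1+1)},$$

and a version of $T_N^{(1)}$ attains it. No test with a convex acceptance region does better than $n_2^{-4s_1/(4s_1+1)}$, whatever smoothers, bandwidths or weights it uses. Even for equal smoothness and sample sizes in a fixed ratio other than one, convex tests miss the exact minimax constant in the model of Section 3. To our knowledge these rates, the constant and the obstruction to convex tests are new.

Two of the ideas involved have precedents. A trade-off through the product of two sample sizes, achieved by a difference of squared distances, occurs in likelihood-free testing [Gerber and Polyanskiy (2022)]. A related trade-off occurs in closeness testing on large alphabets [Bhattacharya and Valiant (2015)]. Pooled means are used as auxiliary information in sparse two-sample multiple testing by Cai, Sun and Wang (2019).

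Section 2 contains the rates for $k$ samples and an adaptive test. Section 3 gives the exact efficiency for two samples. All proofs are deferred to the appendix in Section 4.

## 2 Testing the equality of regression curves in unbalanced samples

The number $k\ge2$ is fixed. We put $N=\sum n_i$ and $\kappa_i=n_i/N$, and assume only

$$n_1\ge n_2\ge\dots\ge n_k\ge3,\qquad n_2\to\infty.\tag{2.1}$$

The designs are generated by densities $r_i$ on $[0,1]$, i.e.

$$\int_0^{t_{ij}}r_i(t)\,dt=\frac j{n_i},\qquad \gamma^{-1}\le r_i\le\gamma,\tag{2.2}$$

and $t_{i0}=0$. The errors are independent and satisfy

$$E[\varepsilon_{ij}]=0,\qquad E[\exp(\varepsilon_{ij}^2/\bar\sigma^2)]\le2.\tag{2.3}$$

Their variances are unknown and may change arbitrarily from one observation to the next.

Let $\|\cdot\|$ be the norm of $L^2[0,1]$, let $\varphi_0=1$ and $\varphi_l(t)=\sqrt2\cos(\pi lt)$, and write $\theta_l(g)=\int g\varphi_l$. For $s>1/2$ the Sobolev ball $\mathcal W(s,L)$ consists of the continuous functions with

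$$\|g\|_s^2=\sum_{l\ge1}l^{2s}\theta_l(g)^2\le L^2.$$

We also use the seminorm $V(g)^2=\sup\sum_j(g(x_j)-g(x_{j-1}))^2$, where the supremum runs over all partitions of $[0,1]$. It is finite for functions of bounded variation, for Hölder functions of order $1/2$, and on every $\mathcal W(s,L)$ (Lemma 4.1).

Deviations from (1.2) are measured by

$$M^2=\sum_{i=1}^k\kappa_i\|g_i-\bar g\|^2,\qquad \bar g=\sum_{i=1}^k\kappa_ig_i.$$

This is the measure of Dette and Neumeyer (2001) for uniform designs, and it is within a factor $\gamma$ of their measure in general. For $s_0,\dots,s_k>1/2$ we test

$$H_0:\ g_1=\dots=g_k\in\mathcal W(s_0,L)\quad\text{versus}\quad H_1(\Delta):\ g_i\in\mathcal W(s_i,L)\ \text{for all } i,\ \ NM^2\ge\Delta .$$

With $s_*=\max(s_0,s_1)$ and $\psi_s(n)=n^{-4s/(4s+1)}$, define

$$\Delta(\nu)=\sum_{i=2}^kn_i\psi_{s_i}(n_i)+n_2\psi_{s_1}(n_1)+n_2\psi_{s_*}(\nu).\tag{2.4}$$

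### 2.1 The difference of variance estimators

We use smoothers of the type of Gasser and Müller (1979), with a cosine series kernel. Let $\tilde Y_i$ be the step function equal to $Y_{ij}$ on $(t_{i,j-1},t_{ij}]$, and put $X_{il}=\theta_l(\tilde Y_i)$ and $\bar X_l=\sum_i\kappa_iX_{il}$. Given weights $\lambda_{il}\in[0,1]$, finitely many of them nonzero, the individual and pooled fits are

$$\hat g_i=\sum_l\lambda_{il}X_{il}\varphi_l,\qquad \hat g=\sum_l\lambda_{0l}\bar X_l\varphi_l.$$

The corresponding version of $T_N^{(1)}$ is

$$T_N=\sum_{i=1}^k\kappa_i\|\tilde Y_i-\hat g\|^2-\sum_{i=1}^k\kappa_i\|\tilde Y_i-\hat g_i\|^2=\sum_l\Big\{\sum_{i=1}^k\kappa_i\phi_{il}X_{il}^2-\phi_{0l}\bar X_l^2\Big\},\tag{2.5}$$

where $\phi_{il}=2\lambda_{il}-\lambda_{il}^2$. Every value $\phi_{il}\in[0,1]$ can be realized. Write $NT_N=Y^TBY$ with $B$ symmetric, and center this statistic by

$$S_N=NT_N-\sum_{i,j}B_{ij,ij}(Y_{ij}-Y_{i,j-1})(Y_{ij}-Y_{i,j+1}),\tag{2.6}$$

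where $j\pm1$ is read modulo $n_i$.

In this section the weights are determined by inverse bandwidths $1\le D_2,\dots,D_k\le D_0\le D_1$ through

$$\phi_{il}=I\{l<D_i\}\quad(i\ne1),\qquad \phi_{1l}=I\{l<D_0\}+\frac{n_2}{n_1}I\{D_0\le l<D_1\}.\tag{2.7}$$

With $D_s(n)=\lceil n^{2/(4s+1)}\rceil$ we choose

$$D_i=D_{s_i}(n_i)\quad(i\ge2),\qquad D_0=\max\{D_{s_*}(\sqrt{n_1n_2}),D_2,\dots,D_k\}.\tag{2.8}$$

We take $D_1=D_0$ if $s_0\le s_1$, and $D_1=\max\{D_0,D_{s_1}(n_1)\}$ otherwise. Thus the pooled fit is tuned to the geometric mean of the two largest sample sizes, and not to $N$.

**Theorem 2.1.** *Assume (2.1)–(2.3), let $\alpha,\beta>0$ with $\alpha+\beta<1$, and put $\Delta^*=\Delta(\sqrt{n_1n_2})$. There are positive constants $c,C_1,C_2$, depending only on $k,\gamma,\bar\sigma,L,s_0,\dots,s_k,\alpha,\beta$, such that the following holds for all sufficiently large $n_2$.*

*(i) The test which rejects if $S_N>C_1\Delta^*$ has level $\alpha$ on $H_0$ and type II error at most $\beta$ on $H_1(C_2\Delta^*)$. If $s_0\le s_1$, then for every $R$ it has level $\alpha$ for all common curves with $V(g)\le R$, once $n_2$ exceeds a bound depending on $R$.*

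*(ii) If the errors are standard normal, every test of level $\alpha$ on $H_0$ has type II error larger than $\beta$ at some point of $H_1(c\Delta^*)$.*

### 2.2 Distance statistics and other convex tests

We call a test *convex* if its acceptance region is a convex subset of $\mathbb R^N$. This is the case whenever a seminorm of the data is compared with a nonrandom critical value. In particular, it covers $T_N^{(2)}$ and $T_N^{(3)}$ with arbitrary linear smoothers and weight functions, and Kolmogorov–Smirnov and Cramér–von Mises functionals of processes that are linear in the responses. It also covers every test which rejects as soon as one of several such tests rejects.

**Theorem 2.2.** *Assume (2.1), (2.2) and standard normal errors, let $\alpha,\beta$ be as above, and put $\Delta^c=\Delta(n_2)$. There are positive constants $c,C$ such that the following holds for all sufficiently large $n_2$.*

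*(i) Some convex test has level $\alpha$ on $H_0$ and type II error at most $\beta$ on $H_1(C\Delta^c)$.*

*(ii) Every convex test of level $\alpha$ on $H_0$ has type II error larger than $\beta$ at some point of $H_1(c\Delta^c)$.*

**Remark 2.3.** Let $k=2$ and $s_0\le s_1<s_2$. Then $\Delta^c/\Delta^*\to\infty$ if and only if $n_1/n_2\to\infty$, and the ratio grows like a power of $n_2$ if $n_1\ge n_2^{1+\epsilon}$. For example, take $s_1=1$, $s_2=2$ and $n_1\ge n_2^{11/9}$. The detectable size of $\|g_1-g_2\|^2$ is then $n_2^{-8/9}$ for $S_N$, and $n_2^{-4/5}$ for the best convex test. If $n_1\ge n_2^2$, the value of $s_1>1/2$ does not affect the minimax rate at all.

The reason can be seen in (2.5). For $D_2\le l<D_0$ the $l$th term equals

$$\kappa_2\{\kappa_1(X_{1l}-X_{2l})^2-X_{2l}^2\}.$$

When $\kappa_1$ is close to one, the square of the noisy coefficient $X_{2l}$ almost cancels, and the dominant noise is the product $X_{1l}X_{2l}$. If $g_1=g_2$, the systematic part of the term is nonpositive, so that oversmoothing the small sample does not endanger the level.

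### 2.3 Unknown smoothness

If $s_0\ge s_2$, then $\Delta^c$ and $\Delta^*$ have the same order. One might therefore object that under (1.2) the common curve is as smooth as the smoothest $g_i$ [compare Collier (2012)]. This argument requires the indices $s_i$ to be known. If they are not, the level must hold for rough common curves, and the relevant case is $s_0\le\min_{i\ge1}s_i$. In this case the improved rate is available without knowledge of the indices, up to an iterated logarithm of the kind found by Spokoiny (1996).

Put $\ell=\log\log n_2$ and

$$v^2=\sum_{i=2}^kD_i+\frac{n_2}{n_1}D_0+\Big(\frac{n_2}{n_1}\Big)^2D_1.\tag{2.9}$$

Consider the test which rejects if $S_N>C_3(v\sqrt\ell+\ell)$ for at least one choice of powers of two with $1\le D_2,\dots,D_k\le D_0=D_1\le2n_2$.

**Theorem 2.4.** *Assume (2.1)–(2.3), and let $C_3=C_3(k,\gamma,\bar\sigma)$ be sufficiently large. For every $R$, the rejection probability tends to $0$ uniformly over the common curves with $V(g)\le R$. For all $s_1,\dots,s_k>1/2$ and $L>0$ there is a constant $C$ such that the power tends to $1$ uniformly on $H_1(C\tilde\Delta)$, where*

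$$\tilde\Delta=\sum_{i=2}^kn_i\psi_{s_i}\big(n_i/\sqrt\ell\big)+n_2\psi_{s_1}\big(\sqrt{n_1n_2/\ell}\big).$$

**Remark 2.5.** The critical values in this section are conservative. We make no claim about finite sample performance, or about the necessity of the factor $\ell$. The upper bounds are proved for the smoothers in (2.5), and not for Nadaraya–Watson estimators. Theorem 2.2 allows the variance to be known and the bandwidths and critical values to be chosen ideally, but it does not cover data-driven choices which destroy convexity.

## 3 Exact efficiency for proportional sample sizes

When all smoothness indices agree, the rates of Section 2 coincide. We now show that the advantage of $T_N$ persists in the constant.

Let $k=2$, $t_{ij}=j/n_i$ and $n_i=\kappa_iN$ with fixed $\kappa_1\ge\kappa_2>0$, and let the errors be standard normal. Put $p=\kappa_1\kappa_2$. The alternative is

$$g_1,g_2\in\mathcal W(s,L),\quad \|g_1-g_2\|\ge\rho_N,\qquad\text{where}\quad \tfrac12(pN)^2\rho_N^{4+1/s}L^{-1/s}\to d^2\in(0,\infty).\tag{3.1}$$

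A sequence of tests has *asymptotic level* $\alpha$ if, for every $L'$, the upper limit of its size over $g_1=g_2\in\mathcal W(s,L')$ is at most $\alpha$.

Define

$$J=\min\int_0^\infty w^2(\omega)\Big\{1+\frac2p\big(a(\omega)-\kappa_2\big)^2\Big\}d\omega,\tag{3.2}$$

where the minimum is over functions $w\ge0$ and $a$ with

$$\int w=1,\qquad\int\omega^{2s}wa^2\le1,\qquad\int\omega^{2s}w(1-a)^2\le1.$$

Here $w$ is the spectrum of $g_1-g_2$, and $a$ is the share of this difference carried by $g_1$. The problem is solved in parametric form in Section 4.5.

For comparison, the minimum of $\int w^2$ subject to $w\ge0$, $\int w=1$ and $\int\omega^{2s}w\le R^2$ equals $R^{-1/s}J_1$, where

$$J_1=\frac{2(2s+1)}{(4s+1)^{1+1/(2s)}}$$

is the constant of Ermakov (1990). We put $J_0=2^{-1/s}J_1$ and $u_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

**Theorem 3.1.** *Under the assumptions of this section, let $s>1/2$ and $0<\alpha<1$.*

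*(i) For every sequence of tests of asymptotic level $\alpha$, the upper limit of the minimal power over (3.1) is at most $\Phi(d\sqrt J-u_{1-\alpha})$. The bound is attained by $S_N$ with the weights (4.9).*

*(ii) For convex tests the same statement holds with $J_0$ in place of $J$. The bound is attained by $T_N$ with common weights $\lambda_{il}=(1-(l/D')^s)_+$, $i=0,1,2$, for a suitable $D'$.*

*(iii) We have $J_0\le J\le\kappa_1^{1/s}J_1$. Moreover, $J=J_0$ if and only if $\kappa_1=1/2$, and $J\to J_1$ as $\kappa_1\to1$.*

**Remark 3.2.** Since $d$ is proportional to $N$ for a given separation, the efficiency of the best convex test in terms of sample size is $(J_0/J)^{1/2}$. It is less than one for every unbalanced allocation. Its limit as $\kappa_1\to1$ is $2^{-1/(2s)}$, which is about $0.71$ for $s=1$ and $0.84$ for $s=2$.

The weights in (ii) are those of Pinsker (1980). The map $\lambda\mapsto2\lambda-\lambda^2$ in (2.5) turns them into Ermakov's weights $(1-(l/D')^{2s})_+$. There is no conflict with the ranking of Dette and Neumeyer (2001), which concerns a kernel and bandwidth shared by all fits and all three statistics.

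## 4 Appendix: Proofs

### 4.1 Preliminaries

The letter $C$ denotes constants which do not depend on the sample sizes. We write $\theta_{il}=\theta_l(g_i)$.

**Lemma 4.1.** *For continuously differentiable $g$ we have $V(g)^2\le4\|g\|\,\|g'\|$. For continuous $g$ and $s>1/2$ we have $V(g)\le C_s\|g\|_s$.*

**Proof.** Since $(a-b)^2\le2\big|a|a|-b|b|\big|$, it follows that $V(g)^2\le4\int|gg'|$, which gives the first claim. Applied to the part of the cosine series with $2^q\le l<2^{q+1}$, it bounds the seminorm $V$ of this part by $C2^{q(1/2-s)}\|g\|_s$. The series converges uniformly, and summation over $q$ gives the second claim. □

**Lemma 4.2.** *Let $\zeta$ be a random sign, independent of $\xi\sim\mathcal N_2(0,I)$. Suppose that $(U,Z)=\zeta(0,z)+\xi$ under $P_0$ and $(U,Z)=\zeta(u,z)+\xi$ under $P_1$. Then $\Lambda=dP_1/dP_0$ satisfies*

$$\Lambda=e^{-u^2/2}\{\cosh(uU)+\tanh(zZ)\sinh(uU)\},\qquad E_0[\Lambda^2]=\cosh u^2+\sinh u^2\,E_0[\tanh^2(zZ)].$$

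*In particular, $E_0[\Lambda^2]\le1+3u^2(u^2+z^2)$ if $|u|\le1$.*

**Proof.** We have $\Lambda=e^{-u^2/2}\cosh(uU+zZ)/\cosh(zZ)$, and under $P_0$ the variable $U$ is standard normal and independent of $Z$. This gives both identities. For the bound use $E_0[\tanh^2(zZ)]\le\min\{1,z^2(1+z^2)\}\le2z^2$. □

**Lemma 4.3.** *Assume (2.1)–(2.3) and use the weights (2.7). Let $\max_iV(g_i)\le R$, $x\ge1$ and $r=v\sqrt x+x+R^2$, with $v$ defined in (2.9). There is a constant $C=C(k,\gamma,\bar\sigma)$ such that the following holds with probability at least $1-Ce^{-x}$.*

*(a) If $g_1=\dots=g_k=g$, then $S_N\le Cr+3n_2\sum_{D_0\le l<D_1}\theta_l(g)^2$.*

*(b) If $g_i\in\mathcal W(s_i,L)$ for all $i$, then $S_N\ge NM^2/(8k)-4b-Cr$, where*

$$b=L^2\Big(n_2D_1^{-2s_1}+\sum_{i\ge2}n_iD_i^{-2s_i}\Big).$$

*For standard normal errors the same is true for $NT_N-\operatorname{tr}B$.*

**Proof.** Put $Z_{il}=\sqrt{n_i}X_{il}$ and $Z_l=(Z_{1l},\dots,Z_{kl})^T$. By (2.2) the linear map $\mathcal X:Y\mapsto Z$ has operator norm at most $\sqrt\gamma$. Write $Z=\tilde\mu+\xi$ with $\xi=\mathcal X\varepsilon$, and let $\mu_{il}=\sqrt{n_i}\theta_{il}$. Parseval's identity gives

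$$|\tilde\mu-\mu|^2=\sum_{i,j}n_i\int_{t_{i,j-1}}^{t_{ij}}(g_i(t_{ij})-g_i(t))^2dt\le k\gamma R^2.\tag{4.1}$$

Let $e=(\sqrt{\kappa_1},\dots,\sqrt{\kappa_k})^T$ and $Q=I-ee^T$. By (2.5) and (2.7) we have $NT_N=|AZ|^2-|FZ|^2$, where $A$ and $F$ are contractions with

$$|AZ|^2=\sum_{l<D_0}|QZ_l|^2+\frac{n_2}{n_1}\sum_{D_0\le l<D_1}Z_{1l}^2,\qquad |FZ|^2=\sum_{i\ge2}\ \sum_{D_i\le l<D_0}Z_{il}^2.$$

Thus $NT_N=\sum_lZ_l^TG_lZ_l$ with $k\times k$ matrices $G_l$ of operator norm at most one. Their Frobenius norms are bounded as follows.

- For $l<\max_{i\ge2}D_i$ we have $\|G_l\|_F^2\le k$.
- For $\max_{i\ge2}D_i\le l<D_0$ we have $G_l=e_1e_1^T-ee^T$, where $e_1$ is the first unit vector. Hence $\|G_l\|_F^2=2(1-\kappa_1)\le2kn_2/n_1$.
- For $D_0\le l<D_1$ we have $\|G_l\|_F^2=(n_2/n_1)^2$.

Consequently $\|B\|_{op}\le\gamma$ and $\|B\|_F\le Cv$.

Under (2.3), for any matrix $H$ and vector $h$, each of the inequalities

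$$|\varepsilon^TH\varepsilon-E[\varepsilon^TH\varepsilon]|\le C(\|H\|_F\sqrt x+\|H\|_{op}x),\qquad|h^T\varepsilon|\le C|h|\sqrt x$$

holds with probability at least $1-2e^{-x}$. The first is the Hanson–Wright inequality [Rudelson and Vershynin (2013), Theorem 1.1], and the second is the usual sub-Gaussian bound. All estimates below hold on the intersection of a fixed number of such events.

The correction in (2.6) is $(\nabla_-Y)^T\operatorname{diag}(B)\nabla_+Y$, with cyclic difference operators $\nabla_\pm$ of norm at most $2$. Its pure error part has expectation $\sum B_{ij,ij}E[\varepsilon_{ij}^2]=E[\varepsilon^TB\varepsilon]$, and $|\nabla_\pm E[Y]|^2\le2kR^2$. Therefore the correction differs from $\varepsilon^TB\varepsilon$ by at most $Cr$. For standard normal errors so does $\operatorname{tr}B$.

The terms linear in $\xi$ satisfy

$$2|\langle A\tilde\mu,A\xi\rangle|\le C\sqrt x\,|A\tilde\mu|\le\tfrac12|A\tilde\mu|^2+Cx,$$

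and likewise for $F$. Together with (4.1) this yields

$$\tfrac14|A\mu|^2-3|F\mu|^2-Cr\le S_N\le3|A\mu|^2+Cr.\tag{4.2}$$

For equal curves $Q\mu_l=0$, which proves (a). For (b) note that $NM^2=\sum_l|Q\mu_l|^2$ and

$$|Q\mu_l|^2=\min_y\sum_in_i(\theta_{il}-y)^2\le\sum_{i\ge2}n_i(\theta_{il}-\theta_{1l})^2\le2kn_2\theta_{1l}^2+2\sum_{i\ge2}n_i\theta_{il}^2.$$

Using this for $l\ge D_0$ gives $NM^2\le2k(|A\mu|^2+b)$. Since $|F\mu|^2\le b$, assertion (b) follows from (4.2). □

### 4.2 Proof of Theorem 2.1

**Part (i).** We have $D_s(n)^{1/2}\le\sqrt2\,n\psi_s(n)$ and $D_s(n)^{-2s}\le\psi_s(n)$. With the choice (2.8) it follows that $v+b\le C\Delta^*$.

The sum in Lemma 4.3(a) is empty if $s_0\le s_1$. Otherwise it contributes at most $3n_2L^2D_0^{-2s_0}\le3L^2\Delta^*$ on $H_0$. Choose $x$ with $Ce^{-x}\le\min(\alpha,\beta)$, and use Lemma 4.1 to bound $V$ on the Sobolev balls. Because $\Delta^*\to\infty$, the term $x+R^2$ is eventually smaller than $\Delta^*$. All assertions now follow from Lemma 4.3.

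**Part (ii).** The largest of the $k+1$ terms of $\Delta^*$ has the form $m\psi_s(\nu)$. It is associated with a sample $i$, where $(i,s,\nu,m)$ is one of

$$(i,s_i,n_i,n_i)\ \ (i\ge2),\qquad(1,s_1,n_1,n_2),\qquad(1,s_*,\sqrt{n_1n_2},n_2).$$

In each case $n_i(1-\kappa_i)\ge m/2$. Put $D=D_s(\nu)$. The largest term is at least one and $2s>1$, so that $D\le m$.

Take a smooth function $\eta$ with compact support in $(0,1)$ and $\|\eta\|=1$, and define

$$\eta_q(t)=\delta D^{-s}\eta(Dt-q+1),\qquad q=1,\dots,D.$$

For $|c_q|\le1$ we have $\|\sum c_q\eta_q\|_s\le C\delta$. This follows from the identity $\|g\|_j=\pi^{-j}\|g^{(j)}\|$, valid for integers $j$ and smooth $g$ with compact support in $(0,1)$, together with the interpolation inequality $\|g\|_s\le\|g\|^{1-s/j}\|g\|_j^{s/j}$ for $j\ge s$.

Let $f_\zeta=\sum\zeta_q\eta_q$ with independent random signs, and consider the alternative in which $g_i=f_\zeta$ and all other curves vanish. For small $\delta$ it satisfies the smoothness constraints, and

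$$NM^2=n_i(1-\kappa_i)\delta^2D^{-2s}\ge c'\delta^2\Delta^*.$$

Let $a_q$ be the sum of $\eta_q^2$ over the design points of sample $i$, and $b_q$ the corresponding sum over all other samples. By (2.2) and $D\le m$,

$$a_q\le C\delta^2n_iD^{-2s-1},\qquad\text{and}\quad b_q\le C\delta^2n_2D^{-2s-1}\ \text{ if }i=1.\tag{4.3}$$

In the first two cases $\nu=n_i$, and we compare the mixture with the null point $g=0$. Lemma 4.2 with $z=0$ shows that the second moment of the likelihood ratio is

$$\prod_q\cosh a_q\le\exp(C\delta^4\nu^2D^{-4s-1})\le\exp(C\delta^4).$$

In the third case we compare it with a mixture on $H_0$, whose common curve is $\sum c_q\zeta_q\eta_q$ with $c_q=a_q/(a_q+b_q)$ (and $0/0=0$). On the $q$th cell the null mean vector is the orthogonal projection of the alternative mean vector onto the vector of values of $\eta_q$ at all design points. After a rotation we are therefore in the situation of Lemma 4.2, with

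$$u_q^2+z_q^2=a_q,\qquad u_q^2=\frac{a_qb_q}{a_q+b_q}\le\min(a_q,b_q).$$

By (4.3) we have $a_qb_q\le C\delta^4n_1n_2D^{-4s-2}\le C\delta^4/D$. Hence $|u_q|\le1$ for small $\delta$, and the second moment of the likelihood ratio is at most $\prod(1+3a_qb_q)\le\exp(C\delta^4)$.

In all cases the total variation distance is at most $C\delta^2$. The average type II error of a level $\alpha$ test is thus at least $1-\alpha-C\delta^2$, which exceeds $\beta$ for small $\delta$. □

### 4.3 Proof of Theorem 2.2

**Part (i).** Take $D_0=D_2=\dots=D_k=\lceil(\Delta^c)^2\rceil$, and determine $D_1$ from $D_0$ as in Section 2.1. Then $NT_N=|AZ|^2$ is a convex function of $Y$. Since $\Delta^c\ge n_i^{1/(4s_i+1)}$ for $i\ge2$, and $\Delta^c\ge n_2^{1/(4s_*+1)}$, we obtain

$$v+b+n_2D_0^{-2s_*}\le C\Delta^c.$$

Now apply Lemma 4.3 to $NT_N-\operatorname{tr}B$, as in Section 4.2.

**Part (ii).** Let $\pi(g_1,\dots,g_k)$ be the acceptance probability of a convex test. The convolution of a normal density with the indicator of a convex set is log-concave [Prékopa (1973)]. Hence, for any function $g$ and $0<\epsilon<1$,

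$$\pi(g_1,\dots,g_k)\ \ge\ \pi\Big(\frac{g_1-g}{1-\epsilon},\dots,\frac{g_k-g}{1-\epsilon}\Big)\ \pi\Big(\frac g\epsilon,\dots,\frac g\epsilon\Big)^{\epsilon},\tag{4.4}$$

where we also used $\pi^{1-\epsilon}\ge\pi$.

If the last term of $\Delta^c$ is not the largest, then $\Delta^*\ge\Delta^c/(k+1)$ and Theorem 2.1(ii) applies. Otherwise construct $f_\zeta$ as in Section 4.2 with $(i,s,\nu,m)=(1,s_*,n_2,n_2)$. Then $(f_\zeta,0,\dots,0)$ lies in $H_1(c'\delta^2\Delta^c)$.

Apply (4.4) with $g=f_\zeta$. Choose $\epsilon\le1/2$ with $(1-\alpha)^{1+\epsilon}>\beta$, and then $\delta$ so small that $f_\zeta/\epsilon\in\mathcal W(s_0,L)$. The last factor in (4.4) is then at least $(1-\alpha)^\epsilon$.

The first factor is evaluated at $(0,-f_\zeta,\dots,-f_\zeta)/(1-\epsilon)$, so only the samples $2,\dots,k$ carry a signal. By (4.3), the likelihood ratio of this mixture with respect to $g=0$ has second moment at most $\prod\cosh(4b_q)\le\exp(C\delta^4)$. Averaging (4.4) over $\zeta$ gives a type II error of at least $(1-\alpha-C\delta^2)(1-\alpha)^\epsilon$, which exceeds $\beta$ for small $\delta$. □

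### 4.4 Proof of Theorem 2.4

Use Lemma 4.3 with $x=(k+1)\ell$. There are at most $(2+\log_2n_2)^k$ choices of bandwidths, each has $D_1=D_0$, and $R^2\le\ell$ eventually. Part (a) and a union bound give the statement on the level.

For the power, let $D_i$ ($i\ge2$) be the smallest power of two which is at least $\max\{1,(n_i^2/\ell)^{1/(4s_i+1)}\}$. Let $D_0=D_1$ be the smallest power of two which is at least $D_2,\dots,D_k$ and at least $\min\{n_2,(n_1n_2/\ell)^{1/(4s_1+1)}\}$. These values do not exceed $2n_2$. Using $n_2\cdot n_2^{-2s_1}\le1$ when the minimum is $n_2$, we obtain

$$v\sqrt\ell+b\le C(\tilde\Delta+\ell).$$

Since $\tilde\Delta\ge n_2^{1/(4s_2+1)}$, we have $\ell=o(\tilde\Delta)$, and part (b) completes the proof. □

### 4.5 Proof of Theorem 3.1

**Step 1: solution of (3.2).** For $\tau\in[1/2,1)$ put $c_0=\tau-\kappa_2\ge0$ and $q=\tau(1-\tau)$. For $t\in[0,1]$ define

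$$h=p(1-t)+t\{c_0^2(1-t^2)+q\},\qquad y=\frac th,\qquad w=\frac{p(1-t)}h,\qquad c=c_0t,\qquad a=\kappa_2+c.\tag{4.5}$$

As $t$ runs through $[0,1]$, $y$ increases strictly from $0$ to $1/q$. We set $y=\omega^{2s}$ and regard $w,c,a$ as functions of $\omega$, with $t=1$ (and so $w=0$) for $y>1/q$. They are continuous, and $w,a\in[0,1]$. For $y\le1/q$ they satisfy

$$w+y(c_0^2-c^2+q)=1,\qquad cw=py(c_0-c).\tag{4.6}$$

For real $\theta_1,\theta_2$ let $f=\theta_1-\theta_2$ and $m=\kappa_1\theta_1+\kappa_2\theta_2$. Then $(1-\tau)\theta_1^2+\tau\theta_2^2=(m-c_0f)^2+qf^2$. We claim that for all $y\ge0$

$$wf^2+\frac{2cw}pfm\ \ge\ f^2-y\{(1-\tau)\theta_1^2+\tau\theta_2^2\}.\tag{4.7}$$

For $y\le1/q$ the difference of the two sides equals $y(m-cf)^2$, by (4.6). For $y>1/q$ the left side vanishes and the right side is nonpositive.

Define

$$I_0=\int w,\qquad I_1=\int\omega^{2s}wa^2,\qquad I_2=\int\omega^{2s}w(1-a)^2.$$

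The difference $I_1-I_2=\int\omega^{2s}w(2a-1)$ is continuous in $\tau$. It is nonpositive at $\tau=1/2$, because $a\le\tau$. It tends to infinity as $\tau\to1$, for the following two reasons.

- From $y\le t/(p(1-t))$ we get $t\ge4/5$ whenever $y\ge4/p$. For such $y$ and $\tau\ge3/4$ this gives $a\ge t\tau\ge3/5$.
- For $t\le1-q$ we have $1/w=1+(t/p)\{c_0^2(1+t)+q/(1-t)\}\le1+3/p$. This range contains $0\le y\le1/(4q)$, and $q\to0$.

Hence we may fix $\tau$ with $I_1=I_2=:I$.

Let $K=\int w^2(1+2c^2/p)$. Taking $f^2=w$ and $m=cf$ gives equality in (4.7), and integration yields $K=I_0-I$. With $\Omega=(I_0/I)^{1/(2s)}$ we assert that

$$J=\frac K{\Omega I_0^2}.\tag{4.8}$$

The pair $w(\cdot/\Omega)/(\Omega I_0)$, $a(\cdot/\Omega)$ is feasible in (3.2) and has this value.

Conversely, let $(\tilde w,\tilde a)$ be feasible and put $\tilde c=\tilde a-\kappa_2$. Apply (4.7) with $y=(\omega/\Omega)^{2s}$, $\theta_1=\tilde a\sqrt{\tilde w}$ and $\theta_2=(\tilde a-1)\sqrt{\tilde w}$. Integration gives

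$$\int w(\omega/\Omega)\,\tilde w(\omega)\Big\{1+\frac2p\,c(\omega/\Omega)\,\tilde c(\omega)\Big\}d\omega\ \ge\ 1-\Omega^{-2s}=\frac K{I_0}.$$

By Cauchy's inequality, the value of $(\tilde w,\tilde a)$ is at least the right side of (4.8).

**Step 2: the optimal test.** Let $D=\Omega(L/\rho_N)^{1/s}$. Then $D\asymp N^{2/(4s+1)}=o(N)$ and $N\rho_N^2\asymp ND^{-2s}\asymp\sqrt D$. Denote by $w_l,a_l,c_l$ the values of $w,a,c$ at $\omega=l/D$, and put

$$\phi_{1l}=\kappa_1w_la_l,\qquad\phi_{2l}=\kappa_2w_l(1-a_l),\qquad\phi_{0l}=\kappa_1\phi_{1l}+\kappa_2\phi_{2l}.\tag{4.9}$$

With $U_l=\sqrt{Np}\,(X_{1l}-X_{2l})$ and $\bar Z_l=\sqrt N\bar X_l$, formula (2.5) becomes

$$\frac{NT_N}p=\sum_l\Big\{w_lU_l^2+\frac{2c_lw_l}{\sqrt p}U_l\bar Z_l\Big\}.\tag{4.10}$$

The test rejects if $S_N/p>u_{1-\alpha}\sqrt{2DK}$. We decompose $Z=\mu+(\tilde\mu-\mu)+\xi$ as in Lemma 4.3 and treat the resulting terms of (4.10) in turn.

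*The error part.* The vectors $(n_i^{-1/2}\varphi_l((j-\frac12)/n_i))_j$, $0\le l<n_i$, are orthonormal. The integral of $\varphi_l$ over the $j$th design interval equals $n_i^{-1}\varphi_l((j-\frac12)/n_i)$, multiplied by $\sin(x)/x$ at $x=\pi l/(2n_i)$. Hence the $\xi_{il}$ with $l=O(D)$ are independent normal variables, whose variances tend to one uniformly. By Ljapunoff's theorem the centered error part of (4.10), divided by $\sqrt{2DK}$, is asymptotically standard normal. Moreover $B_{ij,ij}=O(D/N)$, so that the correction in (2.6) equals $\operatorname{tr}B+O_p(D/\sqrt N)=\operatorname{tr}B+o_p(\sqrt D)$.

*The systematic part.* The value of (4.10) at $\mu$ is zero if $g_1=g_2$. Under (3.1), with $f=g_1-g_2$, inequality (4.7) bounds it from below by

$$Np\,(\|f\|^2-L^2D^{-2s})\ \ge\ Np\,\|f\|^2K/I_0.$$

*The remaining terms.* Let $G$ be the matrix of the form (4.10). By (4.6) we have $(c_lw_l)^2\le(l/D)^{2s}$, and therefore

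$$|G\mu|^2\le CN\big(\|f\|^2+D^{-2s}\|\bar g\|_s^2\big)\le C\big(N\|f\|^2+\sqrt D\big)$$

on any fixed Sobolev ball. By (4.1) and Lemma 4.1, all remaining terms are $O_p(|G\mu|+1)$. This is $o_p(\sqrt D)$ under the null hypothesis and $o_p(N\|f\|^2)$ under (3.1), uniformly in both cases.

It follows that the asymptotic level is $\alpha$. By (3.1) and (4.8),

$$\frac{(Np\rho_N^2K/I_0)^2}{2DK}\to d^2J,$$

so the lower limit of the minimal power is at least $\Phi(d\sqrt J-u_{1-\alpha})$.

**Step 3: the bound for arbitrary tests.** Define $D$ as in Step 2, but with $\rho'=(1+\epsilon)\rho_N$ and $(1-\epsilon)L$ in place of $\rho_N$ and $L$. Let $d_\epsilon$ be the corresponding limit in (3.1), so that $d_\epsilon\to d$ as $\epsilon\to0$. With independent random signs $\zeta_l$, $l\ge1$, put

$$f_l=\zeta_l\rho'\Big(\frac{w_l}{DI_0}\Big)^{1/2},\qquad\theta_{1l}=a_lf_l,\qquad\theta_{2l}=(a_l-1)f_l,$$

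and $\theta_{10}=\theta_{20}=0$. Convergence of Riemann sums shows that these curves satisfy (3.1) for large $N$. Under the null hypothesis take the common curve $\bar g$. It has coefficients $c_lf_l$ and lies in $\mathcal W(s,L)$ by convexity.

All these curves are cosine polynomials of degree $O(D)$ and norm $O(\rho_N)$. By Lemma 4.1 they satisfy $V(g)^2=O(D\rho_N^2)=o(1)$. Moving the design points to $(j-\frac12)/n_i$ therefore changes the distributions by $o(1)$ in total variation. After this change, the problem is a product of the experiments of Lemma 4.2, with

$$u_l^2=Npf_l^2=O(D^{-1/2}),\qquad z_l^2=c_l^2u_l^2/p.$$

Under the null mixture the likelihood ratios $\Lambda_l$ are independent with mean one. Lemma 4.2 gives $E_0|\Lambda_l-1|^3=O(D^{-3/2})$ and

$$\sum_l\operatorname{Var}_0(\Lambda_l)=(1+o(1))\sum_l\big(\tfrac12u_l^4+u_l^2z_l^2\big)\to d_\epsilon^2J.$$

Thus $\sum(\Lambda_l-1)$ is asymptotically $\mathcal N(0,d_\epsilon^2J)$. In probability, $\sum(\Lambda_l-1)^2\to d_\epsilon^2J$ and $\max|\Lambda_l-1|\to0$. Hence $\sum\log\Lambda_l$ converges in law to $\mathcal N(-d_\epsilon^2J/2,\,d_\epsilon^2J)$.

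By the Neyman–Pearson lemma and Le Cam's third lemma, the average power of any test of asymptotic level $\alpha$ is at most $\Phi(d_\epsilon\sqrt J-u_{1-\alpha})+o(1)$. Letting $\epsilon\to0$ completes the proof of (i).

**Step 4: convex tests.** Now take $w=(1-\omega^{2s}/4)_+$ and

$$I_0=\int w,\qquad I=\tfrac14\int\omega^{2s}w,\qquad K=\int w^2=I_0-I.$$

With these values the right side of (4.8) equals $J_0$. In place of (4.7) we have $wf^2\ge f^2-y(\theta_1^2+\theta_2^2)/2$.

The common weights $\phi_{il}=w_l$, that is $\lambda_{il}=(1-\frac12(l/D)^s)_+$, give the convex statistic $NT_N=\sum w_lU_l^2$. Step 2, without the cross term, shows that the test rejecting for $NT_N>\operatorname{tr}B+u_{1-\alpha}\sqrt{2DK}$ attains the stated power.

For the converse, use the alternatives of Step 3 with this $w$ and $a_l=1/2$, and apply (4.4) with $g=\bar g$. Since $\bar g/\epsilon\in\mathcal W(s,L/\epsilon)$, the last factor is at least $(1-\alpha-o(1))^\epsilon$.

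The curves $(g_i-\bar g)/(1-\epsilon)$ in the first factor have $z_l=0$, and $u_l$ is replaced by $u_l/(1-\epsilon)$. Comparing them with $g=0$ as in Step 3, we find that the average of the first factor is at least

$$\Phi\big(u_{1-\alpha}-(1-\epsilon)^{-2}d_\epsilon\sqrt{J_0}\big)-o(1).$$

Letting $\epsilon\to0$ proves (ii).

**Step 5: comparison of the constants.** The constraints in (3.2) imply $\int\omega^{2s}w\le4$, so that $J\ge J_0$. The choice $a\equiv\kappa_2$ gives $J\le\kappa_1^{1/s}J_1$. In particular, $J=J_0$ for $\kappa_1=1/2$.

Conversely, if $J=J_0$, a minimizer must have $a=\kappa_2$ almost everywhere on $\{w>0\}$. Then $\int\omega^{2s}w\le\kappa_1^{-2}$, and so $J\ge\kappa_1^{1/s}J_1$. This forces $\kappa_1=1/2$.

Finally let $\kappa_1\to1$, and let $(w,a)$ be the corresponding minimizers, with $c=a-\kappa_2$. The bound $J\le J_1$ shows that $w$ is bounded in $L^2$ and that $\int c^2w^2\le pJ_1/2\to0$. Let $w_\infty\ge0$ be any weak limit point of $w$. The bound $\int\omega^{2s}w\le4$ gives $\int w_\infty=1$. Integrating

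$$w(1-a)^2\ge\kappa_1^2w-2\kappa_1cw$$

against $\omega^{2s}$ over bounded intervals, and passing to the limit, gives $\int\omega^{2s}w_\infty\le1$. Hence $\int w_\infty^2\ge J_1$, and weak lower semicontinuity of the norm yields $\liminf J\ge J_1$. This proves (iii). □
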